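# Action Disagreement: A Tight Limit on Bad-Policy-Density Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Some environments are solved by almost every deterministic policy. Must an agent that explores at random do well in them? Abel et al. (2021) bound the sample complexity of guessing deterministic policies in terms of the *bad-policy density*, and propose extending this guarantee to existing algorithms and the measure to stochastic policies. We determine how far both extensions can go for agents that randomize their actions. For effective horizon $H$, we construct MDPs in which all but an arbitrarily small fraction of deterministic policies are near-optimal, yet every $\varepsilon$-greedy agent needs $e^{\Omega(\varepsilon H)}$ episodes to see a reward. A second construction gives a bound of $e^{\Omega(\sigma H)}$ for every uninformed choice of stochastic policy, where the *action disagreement* $\sigma$ is the chance that two visits to a state produce different actions. An inequality valid in every MDP shows that both exponents are optimal up to an absolute constant, whatever the number of actions.

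## 1. Introduction

The bad-policy density (BPD) of a Markov Decision Process (MDP) is the fraction of deterministic stationary policies whose start-state value is at most a given threshold (Abel et al., 2021). Its complement is the good-policy density (GPD). The case for the BPD as a measure of reinforcement-learning hardness rests on an algorithm, PolicySampling, that draws and tests deterministic policies. It finds a good one after about $1/\mathrm{GPD}$ draws, however large the MDP.

Most agents do not explore this way. They *dither*, drawing a fresh action on each visit to a state. Abel et al. ask for BPD-dependent guarantees for existing algorithms, and suggest replacing their count of deterministic policies with a distribution over a larger policy space. The prospects look good at first, since a random deterministic policy and a dithering agent behave identically until some state is revisited.

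In this paper, we show that revisits can destroy the guarantee, even when the BPD is arbitrarily close to zero. We also identify the parameter that governs the loss. If two draws at the same state disagree with probability $\sigma$, then the worst-case slowdown at horizon $H$ is $e^{\Theta(\sigma H)}$. The form of the randomness is immaterial: slight noise everywhere and heavy noise at a few scattered states are both enough.

**Previous Bounds for Random Exploration.** Exponential lower bounds for dithering are classical (Whitehead, 1991; Osband et al., 2016). The standard examples are combination locks, whose GPD is itself exponentially small. They are therefore consistent with a guarantee polynomial in $1/\mathrm{GPD}$. Proposition 1 explains why a different kind of example is needed.

Liu & Brunskill (2018), Dann et al. (2022), and Laidlaw et al. (2023) give conditions under which random exploration succeeds, based respectively on covering length, the myopic exploration gap, and the effective horizon. These quantities are defined through the exploration policy itself. We ask whether an abundance of good deterministic policies suffices. Plappert et al. (2018) find empirically that holding a perturbed policy fixed for an episode can outperform action noise, and Vemula et al. (2019) compare the two as methods of zeroth-order optimization. We know of no earlier exponential lower bound for dithering in MDPs of vanishing BPD.

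In the other direction, importance weighting (Kearns et al., 1999) shows that uniform dithering among $A$ actions reproduces $t$ steps of any policy with probability $A^{-t}$. This gives an exponent of order $H\log A$. Our inequality reduces it to $\sigma H\le H$.

## 2. Action Disagreement

We consider finite MDPs $M$ with state set $\mathcal S$, initial state $s_0$, $A\ge2$ actions, rewards in $[0,1]$, and discount $\gamma\in(0,1)$. Write $H=\gamma/(1-\gamma)$, and normalize values as $v^\pi=(1-\gamma)V^\pi(s_0)\in[0,1]$. Throughout, $d$ is a uniformly random deterministic stationary policy, so that

$$\mathrm{BPD}_\theta(M)=\Pr[v^d\le\theta],\qquad \mathrm{GPD}_\theta(M)=1-\mathrm{BPD}_\theta(M).$$

We call $\pi(\cdot\mid s)$ the *row* of a stationary policy $\pi$ at $s$.

**Definition 1.** *The **action disagreement** of $\pi$ is*

$$\sigma(\pi):=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}\sigma_s,\qquad \sigma_s:=1-\sum_a\pi(a\mid s)^2 .$$

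The BPD does not change when states or actions are renamed. An agent without prior knowledge should be judged under the same symmetry.

**Definition 2.** *A **shuffle** of $\pi_0$ is the random policy $\pi(a\mid s)=\pi_0(g_s(a)\mid f(s))$, where $f$ is a uniform permutation of the states, each $g_s$ is a uniform permutation of the actions, and all are independent. A distribution $\mu$ over stationary policies is **blind** if shuffling a sample from $\mu$ leaves its law unchanged. For such $\mu$, let*

$$\sigma(\mu):=\mathbb E_{\pi\sim\mu}\,\sigma(\pi),\qquad \mathrm{BPD}^\mu_\theta(M):=\Pr_{\pi\sim\mu}[v^\pi\le\theta].$$

Any way of choosing a policy in advance, including a randomly initialized network, becomes blind when the MDP is presented with random names. Some familiar blind distributions are listed below.

| Distribution $\mu$ | $\sigma(\mu)$ |
|---|---|
| Uniform over deterministic policies (the original BPD) | $0$ |
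| $\varepsilon$-greedy around a random deterministic policy | $(2\varepsilon-\varepsilon^2)(1-1/A)$ |
| Uniform volume over stochastic policies | $(A-1)/(A+1)$ |
| The policy that always acts uniformly | $1-1/A$ |

In two common classes of MDPs, disagreement costs nothing on average.

**Proposition 1.** *Let $\mu$ be blind.*

1. *If only absorbing states can be visited twice, then $\mathbb E_\mu v^\pi=\mathbb E\,v^d$.*
2. *If transitions are deterministic, and the reward is $1$ at an absorbing goal and $0$ elsewhere, then $\mathbb E_\mu v^\pi\ge\mathbb E\,v^d$.*

A goal-reaching task with low BPD that defeats dithering must therefore have both cycles and stochastic transitions.

**Weaknesses.** Our lower bounds are worst-case statements, and the hard MDP is tuned to a minimum noise level. They do not cover optimism, posterior sampling, or $\varepsilon$-greedy schedules once $\varepsilon$ has decayed below $1/H$. The constants in our upper and lower exponents differ, and we have not optimized them.

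## 3. Analysis: The Price of Disagreement

We establish three facts: 1) low BPD is compatible with exponentially slow dithering; 2) the exponent in this slowdown is optimal; 3) the stochastic and deterministic densities agree across all MDPs only when the disagreement is well below $1/H$. The appendix contains the proofs. We fix $c=1/5000$.

### 3.1 Low BPD Does Not Help Dithering

A *goal MDP* has reward $1$ at a single absorbing goal and $0$ elsewhere. In such an MDP, $v^\pi$ is at most the probability that $\pi$ ever reaches the goal.

**Theorem 1.** *Let $A\ge2$ and $\gamma,\theta,\sigma,\delta\in(0,1)$, and suppose $\zeta:=\theta^{c\sigma H}\le1/2$. There is a goal MDP $M$ with $A$ actions and $\mathrm{poly}(A,1/\sigma,\log(1/\zeta),\log(1/\delta))$ states such that:*

1. *$\mathrm{BPD}_{\theta-\zeta}(M)\le\delta$.*
2. *For every $\pi_0$ with $\sigma(\pi_0)\ge\sigma$, all but a $\delta$ fraction of the shuffles of $\pi_0$ have probability at most $\zeta$ of ever reaching the goal.*
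3. *If $\mu$ is blind, has i.i.d. rows, and satisfies $\sigma(\mu)\ge2\sigma$, then the same bound $\zeta$ holds for $\pi\sim\mu$, except with probability $2\delta$.*

For instance, take $\theta=0.99$, $\sigma=1/6$, and $H$ large. Almost every vertex of the policy polytope then has value above $0.98$, while almost all of its volume has value $e^{-\Omega(H)}$.

The construction is a ladder of consistency tests. In each test, the agent walks through about $2/\sigma$ layers of states, and its last action is accepted or rejected. If it is accepted, the agent may be asked to walk again. A deterministic policy repeats its verdict. A stochastic policy is likely to depart from its earlier route somewhere, and the wiring turns a single departure into a nearly independent verdict. Deterministic policies thus pass more often by a constant margin, and the ladder amplifies this margin exponentially. The reversal of drift under mixing is reminiscent of Parrondo's paradox (Harmer & Abbott, 1999) and of random walks in random environments (Solomon, 1975).

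When noise is present at every step, we can drop blindness altogether. Call an agent *$\varepsilon$-soft* if, given any history, it takes each action with probability at least $\varepsilon/A$. Such an agent may use any learning rule, and may even know the MDP.

**Theorem 2.** *Let $A\ge2$ and $\gamma,\theta,\varepsilon,\delta\in(0,1)$, and suppose $\zeta:=\theta^{c\varepsilon H}\le1/2$. There is a goal MDP $M$ with $A$ actions and $\mathrm{poly}(\log(1/\zeta),\log(1/\delta))$ states such that $\mathrm{BPD}_{\theta-\zeta}(M)\le\delta$, but every $\varepsilon$-soft agent reaches the goal with probability at most $\zeta$ per episode, however long the episode.*

In particular, adding a slip probability $\varepsilon$, as in the grid-world experiment of Abel et al., raises the BPD of this MDP from at most $\delta$ to exactly $1$ at every threshold in $[\zeta,\theta-\zeta]$.

In these MDPs, an agent that never sees a reward could still guess a good policy. Hiding one bit at the goal removes this possibility and separates the sample complexities.

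**Corollary 1.** *In either theorem, take $\delta=\zeta/2$ and assume $\zeta<\theta$. There are two MDPs, differing from $M$ only in the rewards at the goal, that both have $\mathrm{GPD}_{\theta-\zeta}\ge1/4$ and satisfy the following.*

1. *Sampling deterministic policies finds one of positive value in at most $4/(\theta-\zeta)$ expected episodes.*
2. *Suppose that, until it first visits the goal, a learner is $\varepsilon$-soft (for Theorem 2), or runs a list of policies drawn in advance, each distributed as in part 2 or 3 of Theorem 1. To return a deterministic policy of positive value with probability $3/4$ in both MDPs, it needs a budget of at least $1/(4\zeta)$ episodes.*

The policies in the list may be dependent. The corollary thus covers $\varepsilon$-greedy Q-learning with any initialization. It also covers plain REINFORCE from i.i.d. logits with enough disagreement, since that algorithm makes no update before its first reward.

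### 3.2 The Exponent Is Optimal

Next, we show that a weakened guarantee always survives.

**Theorem 3.** *For every MDP $M$ and every blind $\mu$,*

$$\mathbb E_{\pi\sim\mu}\,v^\pi\;\ge\;\int_0^1\theta^{\,\sigma(\mu)H}\;\mathrm{GPD}_\theta(M)\,d\theta .$$

*For every $A$ and $\gamma$, there is a two-state MDP in which the uniform policy attains equality, with both sides positive.*

At $\sigma(\mu)=0$, this is an identity, and the right side is the complement of the cumulative BPD proposed by Abel et al. In general, writing $\sigma=\sigma(\mu)$ and using monotonicity of the GPD,

$$\mathbb E_\mu v^\pi\;\ge\;\mathrm{GPD}_\theta(M)\,\frac{\theta^{1+\sigma H}}{1+\sigma H}\qquad\text{for every }\theta\in(0,1).$$

Now fix $\theta$ and let $\sigma H$ grow. Among goal MDPs in which most deterministic policies have value above $\theta$, the worst-case probability that a shuffled policy of disagreement $\sigma$ finds the goal is

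$$\theta^{\,\Theta(\sigma H)},$$

with constants independent of $A$ and $\theta$. Theorem 2 is tight in the same sense, because $\varepsilon$-greedy play around a random deterministic policy is $\varepsilon$-soft and blind, with $\sigma\le2\varepsilon$.

The proof of Theorem 3 shows that disagreement is never worse than impatience. On average, a blind agent collects at least as much as a random deterministic policy whose discount rate $1/H$ has been raised by $\sigma$.

### 3.3 Extending the BPD to Stochastic Policies

Finally, we measure how much the whole BPD curve can move when deterministic policies are replaced by samples from $\mu$. Let

$$\Delta(M,\mu):=\int_0^1\big|\mathrm{BPD}^\mu_\theta(M)-\mathrm{BPD}_\theta(M)\big|\,d\theta .$$

**Proposition 2.** *Let $H\ge1$. For every MDP $M$ and blind $\mu$,*

$$\Delta(M,\mu)\le2\,\mathbb E_\mu\min\{1,\sigma(\pi)H\}.$$

*For each $A$ and $H$, there is a single MDP in which every blind $\mu$ satisfies $\Delta(M,\mu)\ge c'\,\mathbb E_\mu\min\{1,\sigma(\pi)H\}$, where $c'>0$ is an absolute constant.*

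When $\sigma H$ is small, a stochastic BPD is therefore close to the original. When $\sigma H$ is large, Theorem 1 shows that the two can give opposite answers at almost every threshold.

## 4. Discussion

We close with a numerical instance and some open questions.

**A Small Example.** The effect appears at much shorter horizons than our constant $c$ suggests. Place hubs at $-20,\dots,20$, with the start at $0$, the goal at $20$, and an absorbing pit at $-20$. Each inner hub sends the agent to one of many private rooms, chosen uniformly. A room has two actions. *Wait* moves to the next hub up with probability $1/7$ and otherwise stays in the room. *Leave* goes to the same hub or the one below, with equal probability.

As the number of rooms grows, almost every deterministic policy waits in nearly half the rooms of each hub. In the limit, it moves up with probability $1/2$ and down with probability $1/4$ per round, and a round averages five steps. It falls into the pit with probability below $2^{-20}$ and finishes within $400$ expected steps. At $\gamma=0.9999$, its value exceeds $0.96$. The uniform policy moves up with probability $1/8$ and down with probability $7/16$. Its chance of ever seeing a reward is below $(2/7)^{20}<2\cdot10^{-11}$.

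**Future Work.** The best constant in the exponent remains open, even for the uniform policy on two actions. It would also be useful to know which agents that adapt within an episode, such as those using counts or temporally extended actions, admit a guarantee polynomial in $H$ and $1/\mathrm{GPD}$. Lastly, Proposition 1 suggests looking for broader conditions on revisits under which the BPD does predict the success of dithering.

## References

Abel, D., Allen, C., Arumugam, D., Hershkowitz, D. E., Littman, M. L., and Wong, L. L. S. Bad-policy density: A measure of reinforcement learning hardness. arXiv:2110.03424, 2021.

Dadashi, R., Taïga, A. A., Le Roux, N., Schuurmans, D., and Bellemare, M. G. The value function polytope in reinforcement learning. In *ICML*, 2019.

Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Guarantees for epsilon-greedy reinforcement learning with function approximation. In *ICML*, 2022.

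Harmer, G. P. and Abbott, D. Losing strategies can win by Parrondo's paradox. *Nature*, 402, 1999.

Kearns, M., Mansour, Y., and Ng, A. Y. Approximate planning in large POMDPs via reusable trajectories. In *NeurIPS*, 1999.

Laidlaw, C., Russell, S., and Dragan, A. Bridging RL theory and practice with the effective horizon. In *NeurIPS*, 2023.

Liu, Y. and Brunskill, E. When simple exploration is sample efficient: Identifying sufficient conditions for random exploration to yield PAC RL algorithms. arXiv:1805.09045, 2018.

Maurey, B. Construction de suites symétriques. *C. R. Acad. Sci. Paris*, 288, 1979.

Osband, I., Van Roy, B., and Wen, Z. Generalization and exploration via randomized value functions. In *ICML*, 2016.

Plappert, M., Houthooft, R., Dhariwal, P., Sidor, S., Chen, R. Y., Chen, X., Asfour, T., Abbeel, P., and Andrychowicz, M. Parameter space noise for exploration. In *ICLR*, 2018.

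Solomon, F. Random walks in a random environment. *Annals of Probability*, 3(1), 1975.

Vemula, A., Sun, W., and Bagnell, J. A. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. In *AISTATS*, 2019.

Whitehead, S. D. A complexity analysis of cooperative mechanisms in reinforcement learning. In *AAAI*, 1991.

## A. Proofs

A sample from a blind $\mu$ can be generated by shuffling $\pi_0\sim\mu$. Conditioned on $(\pi_0,f)$, the rows of the shuffle $\pi$ are independent and the numbers $\sigma_s$ are fixed. By symmetry, for every $s$ and $a$,

$$\mathbb E\,\pi(a\mid s)=\frac1A,\qquad \mathbb E\,\pi(a\mid s)^2=\frac{1-\sigma_s}{A}. \tag{1}$$

For each $s$, the average of $\sigma_s$ over $f$ is $\sigma(\pi_0)$.

***Proof of Proposition 1.*** By (1) and independence, a prescribed sequence of actions at $t$ distinct states has average probability $A^{-t}$, under both $\mu$ and $d$. In the first case, the averaged laws of the trajectory up to absorption therefore coincide. The value of an absorbing state is linear in its row, which has not yet been used, so the expected values coincide too. In the second case, a deterministic policy can reach the goal only along a path with no repeated state. Each such path contributes equally to the two expectations, and all other paths contribute nonnegatively. ∎

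### A.1 The construction

Fix a set $B$ of $\lfloor A/2\rfloor$ *accepted* actions, and let $\beta=|B|/A$. Then $\beta\in[1/3,1/2]$ and $\beta(1-\beta)\ge2/9$.

**Blocks.** A block has parameters $k\ge0$ and $p\in(0,1)$. Let $m\ge0$ be the least integer with $A^m\ge8k$. The states are pairs $(i,y)$, where $0\le i\le k$ is the *layer* and $y$ is a word of $\min(i,m)$ actions. The unique state in layer $0$ is the *entry*.

- For $i<k$, action $a$ leads from $(i,y)$ to $(i+1,y')$, where $y'$ consists of the last $\min(i+1,m)$ letters of $ya$. This is an unrolled de Bruijn graph.
- In layer $k$, an action outside $B$ *loses* the block. An action in $B$ *wins* it with probability $p$, and otherwise returns to the entry.

Let $b$ be the number of states in a block. Then $b=1$ if $k=0$, and $b\le8Ak(k+1)$ otherwise.

A *pass* is a sequence of $k+1$ actions starting at the entry. For a stationary policy, let $X$ be the probability that a pass ends with an accepted action. The policy wins the block with probability $pX/(pX+1-X)$.

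**Lemma 1.** *If $\pi$ is a shuffle of $\pi_0$, then in any block $\mathbb E X=\beta$ and*

$$\mathbb E[X(1-X)]\ge\tfrac78\,\beta(1-\beta)\big(1-e^{-k\sigma(\pi_0)}\big).$$

*Proof.* Condition on $f$. A pass visits each layer once. Averaged over the rows, its actions are therefore independent and uniform, which gives $\mathbb EX=\beta$. The inequality is trivial for $k=0$, so assume $k\ge1$ and hence $m\ge1$.

Run two passes independently given $\pi$. Then $\mathbb E[X(1-X)]$ is the probability that the first is accepted and the second is not. The rows in a layer are independent of everything in earlier layers. By (1), given the past:

- if the passes are in different states, their next actions are independent and uniform;
- if both are in state $s$, they both take a specified action with probability $(1-\sigma_s)/A$.

The probability that their first $k$ actions coincide is thus the average, over the $A^k$ routes $x_0,\dots,x_{k}$ given by action sequences, of $\prod_{i<k}(1-\sigma_{x_i})$. Each route consists of distinct states. Under a uniform $f$, its factors are sampled without replacement from nonnegative numbers of mean $1-\sigma(\pi_0)$. By Maclaurin's inequality, the expected product is at most $(1-\sigma(\pi_0))^k\le e^{-k\sigma(\pi_0)}$.

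Suppose the actions first differ in a layer $j<k$. The passes then move to different states, and take independent uniform actions until they meet again. To meet, they must agree on $m$ consecutive actions after layer $j$. A union bound over the start of this run shows that they meet by layer $k$ with probability at most $kA^{-m}\le1/8$. If they are apart in layer $k$, the desired pair of verdicts has probability $\beta(1-\beta)$. Multiplying the three bounds proves the claim. ∎

**Ladders.** A ladder has two further integer parameters, $L$ and $W$. It has hubs $-L,\dots,L$ and starts at hub $0$. Hub $L$ is the goal, and hub $-L$ is an absorbing pit. Every other hub $j$ owns $W$ private blocks, and each action at $j$ leads to the entry of a uniformly random one.

Put $w_0=\beta-1/24$. A step that wins a block of hub $j$ moves to hub $j+1$ with probability $1-w_0/2$. A step that loses moves to $j+1$ with probability $(1-w_0)/2$. In both cases, the alternative is hub $j-1$.

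A *round* runs from one hub to the next. Each pass ends the round with probability at least $p$. So for any agent, given the past, the expected length of a round is at most $1+(k+1)/p$. A round that is won with probability $w$ moves up with probability

$$\tfrac12(1+w-w_0). \tag{2}$$

**Lemma 2.** *If each round, given the past, is won with probability at most $w_0-1/30$, then the goal is reached with probability at most $e^{-L/15}$. If each is won with probability at least $w_0+1/30$, then the pit is reached with probability at most $e^{-L/15}$, and the expected number of rounds is at most $30L$.*

*Proof.* Let $J_t$ be the hub after $t$ rounds, and stop all processes at absorption. In the first case, (2) bounds the probability of moving up by $29/60$, so $(31/29)^{J_t}$ is a nonnegative supermartingale. The goal is therefore reached with probability at most $(29/31)^L\le e^{-L/15}$. The bound for the pit is symmetric. In the second case, $J_t-t/30$ is also a submartingale. Since $J_t\le L$, optional stopping at bounded times and monotone convergence give the bound on the number of rounds. ∎

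For both theorems, we take

$$L=\lceil15\ln(1/\zeta)\rceil,\qquad W=\lceil115200\,b\ln(2L/\delta)\rceil .$$

Then $e^{-L/15}\le\zeta$, and $L\le17\ln(1/\zeta)$ because $\zeta\le1/2$. The ladder has $O(Lb^2\log(2L/\delta))$ states.

**Lemma 3.** *Suppose $\zeta=\theta^{c\eta H}\le1/2$ and $1+(k+1)/p\le9/\eta$. Then the ladder has $\mathrm{BPD}_{\theta-\zeta}\le\delta$.*

*Proof.* A deterministic policy has $X\in\{0,1\}$ in each block, and wins it with probability $X$. For uniform $d$, these variables are independent across blocks and have mean $\beta$. By Hoeffding's inequality, their average at a given hub falls below $\beta-1/120=w_0+1/30$ with probability at most $e^{-W/7200}\le\delta/(2L)$. So, except with probability $\delta$, the second case of Lemma 2 applies to $d$.

For such a $d$, let $T$ be the number of steps until absorption. Summing the conditional expected lengths of the rounds gives

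$$\mathbb E T\le30L\cdot\frac9\eta\le\frac{4590}{\eta}\ln\frac1\zeta<H\ln\frac1\theta .$$

Using Jensen's inequality and $\gamma\ge e^{-1/H}$,

$$v^d=\mathbb E\big[\gamma^T\mathbf 1\{\text{goal}\}\big]\ge\gamma^{\mathbb ET}-\zeta>\theta-\zeta .\qquad∎$$

### A.2 The lower bounds

***Proof of Theorem 1.*** Use the ladder with $k=\lceil2/\sigma\rceil$ and $p=1/2$. Since $1+2(k+1)\le4/\sigma+5\le9/\sigma$, part 1 follows from Lemma 3.

For part 2, a block is won with probability

$$\frac X{2-X}=X-\frac{X(1-X)}{2-X}\le X-\frac{X(1-X)}2 .$$

Lemma 1 gives $\mathbb E[X(1-X)]\ge\frac78\cdot\frac29\,(1-e^{-2})\ge\frac16$. Fix a hub, and let $w$ be the average winning probability of its $W$ blocks. Then $\mathbb Ew\le\beta-1/12$.

To show that $w$ concentrates, we use the permutation martingale of Maurey (1979). Reveal $(f(s),g_s)$ one at a time for the $Wb$ states in these blocks. Consider two possible outcomes $(x,g)$ and $(x',g')$ of one step. Couple their completions by composing $f$ with the transposition of $x$ and $x'$, keeping all other action permutations equal. The resulting policies differ in at most two rows, hence in at most two blocks, so their values of $w$ differ by at most $2/W$. The Doob martingale of $w$ thus has $Wb$ increments, each bounded by $2/W$. Azuma's inequality gives

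$$\Pr\Big[w>\mathbb Ew+\frac1{120}\Big]\le\exp\Big(-\frac{W}{8\cdot120^2\,b}\Big)\le\frac\delta{2L}.$$

Except with probability $\delta$, every hub therefore has $w\le\beta-1/12+1/120=w_0-1/30$. Lemma 2 now gives part 2.

For part 3, $\sigma(\pi)$ is an average of $|\mathcal S|\ge Wk\ge2W/\sigma$ independent variables in $[0,1]$ with mean at least $2\sigma$. The multiplicative Chernoff bound gives $\Pr[\sigma(\pi)<\sigma]\le e^{-|\mathcal S|\sigma/4}\le e^{-W/2}\le\delta$. Since $\mu$ is blind, part 2 applies to the remaining samples. ∎

***Proof of Theorem 2.*** Use the ladder with $k=0$ and $p=\varepsilon/8$. Since $1+8/\varepsilon\le9/\varepsilon$, Lemma 3 bounds the BPD.

Each block is now a single state. At each step there, given any history, an $\varepsilon$-soft agent loses with probability at least $\varepsilon(1-\beta)\ge\varepsilon/2$ and wins with probability at most $\varepsilon/8$. Summing over the steps of a round, a win is at most a quarter as likely as a loss. Every round is thus won with conditional probability at most $1/5<w_0-1/30$, and Lemma 2 applies. Ending an episode early can only reduce the chance of reaching the goal. ∎

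***Proof of Corollary 1.*** In $M_1$, the goal pays $1$ only for actions in $B$. In $M_2$, it pays $1$ only for actions outside $B$. The value of $d$ in $M$ is independent of its action at the goal, and is preserved when that action is paid. Both MDPs therefore have $\mathrm{GPD}_{\theta-\zeta}\ge(1-\delta)/3\ge1/4$.

For part 1, draw $d$, run one episode that stops with probability $1-\gamma$ after each step, and return $d$ if it earns a reward. Each attempt succeeds with probability $\mathbb Ev^d\ge(\theta-\zeta)/4$.

For part 2, couple the learner's runs in $M_1$ and $M_2$ until the first visit to the goal. Within $N$ episodes, this visit occurs with probability at most $N(\zeta+2\delta)=2N\zeta$. Without it, the two outputs coincide, and no deterministic policy has positive value in both MDPs. The two success probabilities thus sum to at most $1+2N\zeta$. Reaching $3/2$ requires $N\ge1/(4\zeta)$. ∎

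### A.3 The matching bounds

***Proof of Theorem 3.*** Put $\lambda=1/H$, $\sigma=\sigma(\mu)$, and $K=1+\sigma H$. For a vector $\rho$ of positive, state-dependent discount rates, define

$$U^\pi_\rho(x)=\mathbb E\Big[\sum_{t\ge0}r_t\prod_{j=0}^t\frac1{1+\rho_{x_j}}\Big],$$

where $x=x_0,x_1,\dots$ is a trajectory of $\pi$ with rewards $r_t$. When all rates equal $\lambda$, we have $U^\pi_\lambda(s_0)=v^\pi/\lambda$.

*Step 1: trading disagreement for discounting.* Condition on $(\pi_0,f)$. Fix a state $s$, together with the rows and rates of all other states. Splitting a trajectory at its first visit to $s$ gives

$$U(s_0)=\alpha+\alpha'U(s),$$

where $\alpha,\alpha'\ge0$ depend on neither the row nor the rate at $s$. This one-state decomposition is the one behind the line theorem of Dadashi et al. (2019).

Write $\pi_a=\pi(a\mid s)$. Splitting at the first return to $s$ gives

$$(1+\rho_s)\,U(s)=\sum_a\pi_a\big(C_a+F_aU(s)\big).$$

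Here $C_a\ge0$ is the discounted reward collected from taking $a$ until just before the return. The factor $F_a\in[0,1]$ is the expected discount accumulated strictly between the two visits, counted as zero if there is no return. Neither depends on the row or rate at $s$. With $\rho_s=\lambda$,

$$U(s)=\frac{\sum_a\pi_aC_a}{1+\lambda-\sum_a\pi_aF_a}\ge\sum_a C_a\,\frac{\pi_a}{1+\lambda-\pi_aF_a}.$$

By (1), reweighting the law of the row by $A\pi_a$ yields a probability measure under which $\pi_a$ has mean $1-\sigma_s$. The function $z\mapsto1/(1+\lambda-zF_a)$ is convex on $[0,1]$, so Jensen's inequality gives

$$\mathbb E\,U(s)\ge\frac1A\sum_a\frac{C_a}{1+\lambda-(1-\sigma_s)F_a}\ge\frac1A\sum_a\frac{C_a}{1+\lambda+\sigma_s-F_a}.$$

The last expression is the expectation of $U(s)$ when $s$ has a uniformly random deterministic action and rate $\lambda+\sigma_s$. This replacement therefore cannot increase $\mathbb E\,U(s_0)$. The rows are independent, so we may make it at every state in turn. We obtain

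$$\mathbb E\big[U^\pi_\lambda(s_0)\mid\pi_0,f\big]\ge\mathbb E_d\,U^d_{(\lambda+\sigma_s)_s}(s_0).$$

*Step 2: averaging the rates.* On the right side, $d$ and its trajectory are independent of $(\pi_0,f)$. For a fixed trajectory, $\prod_{j\le t}(1+\lambda+\sigma_{x_j})^{-1}$ is a convex function of the vector $(\sigma_s)$, because its logarithm is convex. Each $\sigma_s$ has mean $\sigma$. By Jensen's inequality,

$$\mathbb E\,U^\pi_\lambda(s_0)\ge\mathbb E\,U^d_{\lambda+\sigma}(s_0).$$

Let $\tilde v^d$ be the normalized value of $d$ at discount $\tilde\gamma=1/(1+\lambda+\sigma)$. Then $U^d_{\lambda+\sigma}(s_0)=\tilde v^d/(\lambda+\sigma)$, so

$$\mathbb E_\mu v^\pi\ge\frac1K\,\mathbb E\,\tilde v^d. \tag{3}$$

*Step 3: restoring the discount.* Bernoulli's inequality gives $(1+\lambda)^K\ge1+\lambda+\sigma$. Hence $\tilde\gamma=\gamma^\kappa$ for some $\kappa\in[1,K]$. Fix $d$. For $u\in(\gamma^{t+1},\gamma^t]$, let $h(u)\in[0,1]$ be its expected reward at time $t$. Then

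$$v^d=\int_0^1h(u)\,du,\qquad\tilde v^d=\int_0^1h(u)\,\kappa u^{\kappa-1}\,du .$$

The weight $\kappa u^{\kappa-1}$ is nondecreasing. Among functions into $[0,1]$ with integral $v^d$, the second integral is thus minimized by the indicator of $[0,v^d]$. So $\tilde v^d\ge(v^d)^\kappa\ge(v^d)^K$. Substituting into (3),

$$\mathbb E_\mu v^\pi\ge\frac{\mathbb E\,(v^d)^K}{K}=\int_0^1\theta^{K-1}\Pr[v^d>\theta]\,d\theta ,$$

which is the claimed inequality.

For equality, let one action at $s_0$ pay $1$ and stay there, and let all others pay $0$ and lead to an absorbing state with no reward. Then $\mathrm{GPD}_\theta=1/A$ for $\theta\in[0,1)$, so the right side is $1/(AK)$. The uniform policy has $\sigma=1-1/A$ and value $\lambda A^{-1}/(1+\lambda-A^{-1})=1/(AK)$. ∎

***Proof of Proposition 2.*** The area between two distribution functions is at least the difference of the means, and at most the expected absolute difference under any coupling.

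For the upper bound, fix $\pi_0$, let $\pi$ be its shuffle, and draw $d(s)\sim\pi(\cdot\mid s)$ independently for each $s$. By (1), $d$ is uniform and independent of $f$, and

$$\mathbb E\big[1-\pi(d(s)\mid s)\;\big|\;d,f\big]=\sigma_s .$$

Generate a trajectory of $d$, and let $\pi$ share it until $\pi$ first takes a different action. By a union bound and averaging over $f$, this happens in steps $0,\dots,t$ with probability at most $(t+1)\sigma(\pi_0)$. Therefore

$$\mathbb E|v^\pi-v^d|\le(1-\gamma)\sum_{t\ge0}\gamma^t(t+1)\,\sigma(\pi_0)=(H+1)\,\sigma(\pi_0)\le2H\sigma(\pi_0).$$

The left side is also at most $1$. Averaging over $\pi_0\sim\mu$ proves the upper bound.

For the lower bound, start at the entry of a single block with $k=\lceil H\rceil$ and $p=1/2$. A win leads to the goal, and a loss to the pit. Put $q=\gamma^{k+1}\ge e^{-3}$. Conditioning on the first pass gives $v^\pi=qX/(2-qX)$. In particular, $\mathbb Ev^d=q\beta/(2-q)$. Since $\mathbb E_\mu X=\beta$,

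$$\mathbb Ev^d-\mathbb E_\mu v^\pi=\mathbb E_\mu\frac{q^2X(1-X)}{(2-q)(2-qX)}\ge\frac{e^{-6}}4\,\mathbb E_\mu[X(1-X)].$$

Apply Lemma 1 conditionally on $\pi_0$, and use $1-e^{-z}\ge\frac12\min\{1,z\}$ for $z\ge0$. This gives the claim with $c'=7e^{-6}/288$. ∎
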